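# On Design-Free Fractile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fractile regression compares regression functions across populations after the covariates have been transformed to a uniform distribution. With one covariate, estimating the transformation costs nothing asymptotically. We construct a transformation that keeps this property in every dimension $d\ge2$. It is defined whenever the marginals are continuous and the copula has a density and full support. It is exactly distribution-free, almost everywhere invertible, invariant under increasing changes of each covariate, and equivariant under permutations of the covariates. On the copula scale it is a diffeomorphism when the copula density is positive and Hölder continuous.

We give a rank-based estimate of the resulting fractile regression function. Suppose that this function has smoothness $s$ and that the errors have bounded variance. For every design as above, however rough, the estimate is asymptotically equivalent at almost every point to the local polynomial estimate that knows the transformation. It therefore attains the rate $n^{-s/(2s+d)}$. For sub-Gaussian errors it attains the minimax sup-norm rate, uniformly over equicontinuous copula densities bounded away from zero. We prove that no estimate has this uniform property for the Rosenblatt transformation in any dimension $d\ge2$, or for optimal transport ranks when $d\ge9$ and $s$ is large.

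KEY WORDS: Generated covariates, local polynomials, minimax rate, multivariate fractile, oracle property, transformation of covariates.

## 1 Introduction

Two regression surfaces are hard to compare when their covariates have different distributions. Following Mahalanobis (1960), Sen and Chaudhuri [14, 15] transform the covariate vector $\mathbf X\sim\mathbf P$ by a map $\mathbf{H_P}$ and study the *fractile regression function*
$$m(\mathbf t)=E\{Y\mid \mathbf{H_P}(\mathbf X)=\mathbf t\}.$$
They consider two such maps in [14]. The transformation $\mathbf{R_P}$ of Rosenblatt (1952), made of successive conditional distribution functions, produces uniform covariates and is invariant under increasing changes of each coordinate. But it depends on the order of the coordinates and is difficult to estimate. The geometric distribution function is symmetric and easy to estimate, but it is neither distribution-free nor invariant. One would like a single map with the advantages of both. Two examples show what stands in the way.

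**Example 1:** Let $\mathbf X$ have density $1+a(x_1)B'(x_2)$ on the unit square, where $B(0)=B(1)=0$ and $a$ is small and oscillates rapidly. Then $\mathbf{R_P}(\mathbf x)=(x_1,x_2+a(x_1)B(x_2))$. A sample cannot detect sufficiently fine oscillations. Yet they blur the regression surface by an amount proportional to the mean of $a^2$, so they leave a bias that smoothness of $m$ does not remove.

**Example 2:** The optimal transport rank map $\mathbf{O_P}$ is the gradient of a convex function that carries $\mathbf P$ to the uniform distribution on the cube [see Chernozhukov et al. (2017) and Deb and Sen (2023)]. It treats the coordinates symmetrically. Fine oscillations of the density move points less than in Example 1, but they again produce a blur of unknown size.

Neither difficulty occurs with one covariate. There, smoothing on the ranks gives estimates whose asymptotic behavior does not involve the design density [see Yang (1981) and Stute (1984)]. In higher dimensions, consistency is proved in [14] under the assumption that the transformation is estimated uniformly consistently, and asymptotic normality is proved about the conditional mean. The theory of generated covariates [Mammen, Rothe and Schienle (2012)] expresses the additional error through the accuracy of a first-stage estimate. For transport maps that accuracy depends on smoothness [Hütter and Rigollet (2021)].

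We show that the one-dimensional phenomenon can be recovered in every dimension by choosing the transformation suitably. Our map sends each dyadic cube of the copula scale onto a curved *tile*. The tile is determined exactly by the probabilities of the dyadic cubes of the same size. Finer features of the design rearrange points within tiles, but never move a point out of its tile. Averages of $m$ over tiles are therefore free of the blur in the examples, and a smooth function can be recovered from such averages to any order.

The construction uses the flow of Moser (1965) and polynomial interpolation of averages as in Donoho (1994). Composing corrections that preserve successively smaller cubes is an idea of Rivière and Ye (1996), who used it for the prescribed Jacobian equation; see also Ajtai, Komlós and Tusnády (1984). Our contribution is a version that is smooth, symmetric and statistically stable, together with the resulting oracle theorems and lower bounds.

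Section 2 defines the transformation and Section 3 the estimate. Section 4 states the main results. Section 5 turns the two examples into minimax lower bounds, and Section 6 treats the comparison of two populations. The proofs are in Section 7, the Appendix.

## 2 The fractile transformation

Throughout, $d\ge2$, $Q=[0,1]^d$, and $\|\cdot\|$ is the maximum norm. Let $\mathbf F(\mathbf x)=(F_1(x_1),\dots,F_d(x_d))$ collect the marginal distribution functions of $\mathbf P$. The copula $p$ is the distribution of $\mathbf F(\mathbf X)$.

Let $\mathcal P$ be the class of distributions with continuous marginals whose copula has a density $\rho$ and charges every nonempty open subset of $Q$. It contains every distribution with a positive density on $\mathbb R^d$, or on a box that carries it. No continuity or boundedness of $\rho$ is required.

Let $\mathcal C_j$ be the family of dyadic cubes of side $2^{-j}$ in $Q$, called the *cells* of level $j$. Write $|c|$ for the volume of $c$, and put $a(c)=p(c)/|c|$.

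Fix an integer $r\ge1$ and two $C^\infty$ functions on $\mathbb R$. The first, $\varphi$, is positive and satisfies $\varphi(y)=y$ for $y\ge1/2$. The second, $\beta$, is a probability density that is symmetric about $1/2$, positive on $(0,1)$ and zero elsewhere. For an interval $K$, let $\beta_K$ be this density rescaled to $K$. For a cube $c$, let $b_c$ be the product of the functions $\beta_K$ over its sides. The construction has three steps.

**Step 1: a smooth density with the right cell probabilities.** Let $c\in\mathcal C_j$. In each coordinate take the $2r+1$ consecutive dyadic intervals most nearly centered at the side of $c$, or all the intervals if there are fewer. Their products form a block of cells. There is a unique polynomial $\pi_c$, of degree in each variable less than the number of intervals taken, whose average over each cell $c'$ of the block is $a(c')$.

Let $2c$ be the cube concentric with $c$ and of twice its side, and put $w_c=b_{2c}/\sum_{c'\in\mathcal C_j}b_{2c'}$. Define
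$$\rho_j=\Big\{\sum_{c\in\mathcal C_j}w_c\,a(c)\,\varphi\big(\pi_c/a(c)\big)\Big\}\exp\Big\{\sum_{c\in\mathcal C_j}\lambda_cb_c\Big\},\tag{1}$$
where $\lambda_c$ is chosen so that $\int_c\rho_j=p(c)$. This integral involves no other $\lambda_{c'}$, and it increases strictly from $0$ to $\infty$ with $\lambda_c$. So $\lambda_c$ exists and is unique. The density $\rho_j$ is positive and $C^\infty$ on $Q$, and $\rho_0=1$.

**Step 2: a flow that preserves the cells.** The function $u=\rho_{j+1}-\rho_j$ has integral zero on every cell of level $j$. For $x_k$ in a dyadic interval $K$ of level $j$, define
$$A_kf=\beta_K(x_k)\int_Kf\,dx_k,\qquad B_kf=\int_0^{x_k}(f-A_kf)\,dx_k.$$
Both operators preserve smoothness on $Q$. Also $B_kf=0$ whenever $x_k$ is a multiple of $2^{-j}$.

Given an ordering of the coordinates, form the vector field whose $k$th component is $B_k\big(\prod_{l\text{ before }k}A_l\big)u$. Its divergence telescopes to $u-A_1\cdots A_du=u$. Let $\mathbf g_j$ be the average of these fields over the $d!$ orderings. Let $\Phi_j$ be the map from time $0$ to time $1$ of the equation
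$$\frac{d\mathbf x}{d\theta}=\frac{\mathbf g_j(\mathbf x)}{(1-\theta)\rho_{j+1}(\mathbf x)+\theta\rho_j(\mathbf x)}.\tag{2}$$
The field is tangent to all faces of the cells of level $j$. Thus $\Phi_j$ is a diffeomorphism of $Q$ that maps each such cell onto itself. By the continuity equation, it carries $\rho_{j+1}$ to $\rho_j$.

**Step 3: composition.** Put $T_j=\Phi_0\circ\cdots\circ\Phi_{j-1}$, and define
$$T=\lim_{j\to\infty}T_j,\qquad \mathbf{T_P}=T\circ\mathbf F.\tag{3}$$

**Theorem 2.1** *Let $\mathbf X\sim\mathbf P\in\mathcal P$.*

*(a) The map $\mathbf{T_P}$ is defined and one-to-one on a set of probability one, and $\mathbf{T_P}(\mathbf X)$ is uniform on $Q$.*

*(b) Applying strictly increasing functions to the coordinates of $\mathbf X$ leaves $\mathbf{T_P}(\mathbf X)$ unchanged. Permuting the coordinates of $\mathbf X$ permutes those of $\mathbf{T_P}(\mathbf X)$ in the same way. If the coordinates are independent, then $\mathbf{T_P}=\mathbf F$.*

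*(c) If $\rho$ is positive and belongs to $C^\alpha(Q)$ for a noninteger $\alpha\in(0,2r+1)$, then $T$ is a $C^{1+\alpha}$ diffeomorphism of $Q$.*

From now on $m(\mathbf t)=E\{Y\mid\mathbf{T_P}(\mathbf X)=\mathbf t\}$. Under the condition in (c), a regression function that is $C^s$ on the copula scale, with $s\le1+\alpha$, gives a $C^s$ fractile regression function.

For $c\in\mathcal C_j$, call $\Delta(c)=T_j(c)$ the *tile* of $c$. It depends only on the probabilities of the cells of level $j$. Write $\langle f\rangle_\Delta$ for the Lebesgue average of $f$ over $\Delta$.

**Theorem 2.2** *For $\mathbf P\in\mathcal P$ and every cell $c$, the events $\{\mathbf F(\mathbf X)\in c\}$ and $\{\mathbf{T_P}(\mathbf X)\in\Delta(c)\}$ agree almost surely. Hence, if $E|Y|<\infty$,*
$$E\{Y\mid\mathbf F(\mathbf X)\in c\}=\langle m\rangle_{\Delta(c)}.\tag{4}$$

### 2.1 Dependence on the cell probabilities

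For $c\in\mathcal C_j$, consider the cells of level $j$ that are at most $2r+1$ steps from $c$ in every coordinate. Let $\mathcal N(c)$ be the family of their children, and put
$$z(c)=\big(\log\{a(c')/a(c)\}\big)_{c'\in\mathcal N(c)}.$$
Thus $\|z(c)\|$ measures how uneven the design is near $c$.

**Lemma 2.3** *There are a constant $C$ and a continuous nondecreasing function $\Lambda$ on $[0,\infty)$, depending only on $d,r,\varphi,\beta$, such that $\Lambda(0)=0$, $\Lambda(\epsilon)\ge\epsilon$, and the following holds. Let $p,\tilde p$ be probability measures that charge every cell, and let $c\in\mathcal C_j$. Write $z,\tilde z$ for the corresponding vectors at $c$. Then $\Phi_j$ has Lipschitz constant at most $e^{\Lambda(\|z\|)}$ on $c$. If $\|z-\tilde z\|\le1$, then for every child $c'$ of $c$,*
$$2^j\sup_c\|\Phi_j-\tilde\Phi_j\|+\int_{c'}\Big|\frac{\rho_{j+1}}{p(c')}-\frac{\tilde\rho_{j+1}}{\tilde p(c')}\Big|\le Ce^{\Lambda(\|z\|)}\|z-\tilde z\|.\tag{5}$$

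## 3 Estimation of the fractile regression function

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be i.i.d. Choose a polynomial degree $\ell$, a bandwidth $h$ and a number $\eta$ satisfying
$$h=n^{-\gamma+o(1)},\qquad 0<\gamma<1/d,\qquad 0<(d+2)\eta<\min\{\gamma,(1-\gamma d)/2\}.\tag{6}$$
Define the level $J$ by $hn^{-2\eta}/2<2^{-J}\le hn^{-2\eta}$. Put $\delta_n=(\log n/n)^{1/2}$.

Let $\widehat{\mathbf V}_i$ have coordinates $(R_{ik}-1/2)/n$, where $R_{ik}$ is the rank of observation $i$ in coordinate $k$. Let $N(c)$ count the $\widehat{\mathbf V}_i$ in $c$, with cells taken to be half-open. Let $N^\partial(c)$ count those within $\delta_n$ of the boundary of $c$. An observation is *inner* to $c$ if $\widehat{\mathbf V}_i\in c$ and it is not counted by $N^\partial(c)$.

Apply Section 2 to the probabilities
$$\hat p(c)=\frac{N(c)+|c|}{n+1}.$$
This gives $\hat z(c)$, $\hat T_J$ and the estimated tiles $\hat\Delta(c)$.

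We discard cells near which the data are too irregular. A cell $c\in\mathcal C_J$ with ancestors $Q=c_0\supset c_1\supset\dots\supset c_J=c$ is *accepted* if both of the following hold.

(A1) $\sum_{j<J}\Lambda(\|\hat z(c_j)\|)\le\eta\log n$.

(A2) $N^\partial(c')\le n^\eta(n2^{-jd})^{1/2}$ for all $j<J$ and $c'\in\mathcal N(c_j)$.

Let $I(\mathbf t)$ consist of the observations that are inner to an accepted cell whose center is mapped by $\hat T_J$ to within $h$ of $\mathbf t$. Write $c(i)$ for the cell of observation $i$. Let $\hat q$ minimize
$$\sum_{i\in I(\mathbf t)}\big\{Y_i-\langle q\rangle_{\hat\Delta(c(i))}\big\}^2\tag{7}$$
over polynomials $q$ of degree at most $\ell$. Our estimate is
$$\hat m_n(\mathbf t)=\hat q(\mathbf t)=\sum_{i=1}^nW_{n,i}(\mathbf t)Y_i.$$
Its weights depend only on the coordinatewise ranks, so it is exactly invariant under increasing changes of the covariates. Replacing unobserved regressors by their conditional means, as in (7), goes back to Berkson (1950).

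For comparison, put $\mathbf U_i=\mathbf{T_P}(\mathbf X_i)$ and $I^*(\mathbf t)=\{i:\|\mathbf U_i-\mathbf t\|\le h\}$. The *oracle estimate* $m_n^*(\mathbf t)$ is the value at $\mathbf t$ of the polynomial of degree at most $\ell$ that minimizes $\sum_{i\in I^*(\mathbf t)}\{Y_i-q(\mathbf U_i)\}^2$. This is ordinary local polynomial regression with an observed uniform design. Either estimate is set to zero if its minimizer is not unique.

## 4 Asymptotic properties of the estimate

Fix $s>0$, take $\ell\ge\lceil s\rceil-1$, and put $\sigma_n=(nh^d)^{-1/2}$. Say that $m$ is *$s$-smooth at $\mathbf t$* if
$$|m(\mathbf u)-q(\mathbf u)|=O(\|\mathbf u-\mathbf t\|^s)$$
near $\mathbf t$, for some polynomial $q$ of degree at most $\ell$ with $q(\mathbf t)=m(\mathbf t)$. Our first main result places no restriction on the design beyond membership of $\mathcal P$.

**Theorem 4.1** *Assume (6). For every $\mathbf P\in\mathcal P$ there is a set $D\subset(0,1)^d$ of Lebesgue measure one, not depending on the response, with the following property. If $\mathbf t\in D$, $m$ is $s$-smooth at $\mathbf t$, and $\operatorname{Var}(Y\mid\mathbf X)$ is bounded, then*
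$$\hat m_n(\mathbf t)-m_n^*(\mathbf t)=o_P(h^s+\sigma_n).\tag{8}$$
*In particular, $h=n^{-1/(2s+d)}$ gives $\hat m_n(\mathbf t)-m(\mathbf t)=O_P(n^{-s/(2s+d)})$.*

For a uniform result, let $\mathcal H(s,L)$ be the Hölder ball on $Q$. Its members have all derivatives of order at most $\lceil s\rceil-1$ bounded by $L$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

Let $\omega$ be any modulus of continuity. Let $\mathcal M(s,L,\omega)$ be the model in which:

- $1/L\le\rho\le L$, and $\rho$ has modulus of continuity $\omega$;
- $m\in\mathcal H(s,L)$;
- the error $e=Y-E(Y\mid\mathbf X)$ satisfies $E\{\exp(\lambda e)\mid\mathbf X\}\le\exp(L\lambda^2)$ for all real $\lambda$.

**Theorem 4.2** *Assume (6). Uniformly over $\mathcal M(s,L,\omega)$,*
$$\sup_{\mathbf t\in Q}|\hat m_n(\mathbf t)-m_n^*(\mathbf t)|=o_P\big(h^s+\sigma_n\sqrt{\log n}\big).$$
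*If $h=(\log n/n)^{1/(2s+d)}$, there is a constant $C$ such that*
$$\inf_{\mathcal M(s,L,\omega)}P\Big\{\sup_Q|\hat m_n-m|\le C(\log n/n)^{s/(2s+d)}\Big\}\longrightarrow1.\tag{9}$$

For Hölder regression with Gaussian errors and a known uniform design, the minimax rates are $n^{-s/(2s+d)}$ at a point and $(\log n/n)^{s/(2s+d)}$ in supremum norm [Stone (1980, 1982)]. Since $\mathbf{T_P}$ is the identity for that design, the rates above cannot be improved. No relation between $s$ and $\omega$ is needed.

These theorems do not rest on an accurate estimate of the transformation. For any distribution-free transformation, the $L^1$ error of an estimate of its inverse bounds the Wasserstein-1 error of the induced estimate of $\mathbf P$. Over $\alpha$-Hölder densities on $Q$, the minimax order of the latter error is at least $n^{-(1+\alpha)/(2\alpha+d)}$ [Niles-Weed and Berthet (2022)]. For $d\ge3$ and large $s$, the fractile regression function is thus estimated faster than the fractile map itself can be.

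## 5 The two examples revisited

Let $\mathbf H$ be one of the transformations $\mathbf R$, $\mathbf O$, $\mathbf T$. Fix $s>0$, $L\ge1$ and a noninteger $\alpha>0$. Let $\mathcal M_{\mathbf H}$ be the model in which:

- $\mathbf X$ has a density $f$ on $Q$ with $\|f-1\|_{C^\alpha}\le1/2$;
- $Y\in\{0,1\}$;
- $m^{\mathbf H}(\mathbf t)=E\{Y\mid\mathbf{H_P}(\mathbf X)=\mathbf t\}$ belongs to $\mathcal H(s,L)$.

Each transformation is thus granted smoothness on its own fractile scale. The copula densities in this model are equicontinuous and bounded away from zero and infinity. So Theorem 4.2 applies to $\mathcal M_{\mathbf T}$ for every $\alpha$ and $s$. The other two transformations behave differently.

**Theorem 5.1** *Put*
$$\psi_n^{\mathbf R}=n^{-4\alpha/(4\alpha+d-1)},\qquad\psi_n^{\mathbf O}=n^{-(4\alpha+4)/(4\alpha+d)}.$$
*For $\mathbf H\in\{\mathbf R,\mathbf O\}$ and every $\mathbf t_0\in(0,1)^d$, there is $c>0$ such that, for all large $n$,*
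$$\inf_{\tilde m_n}\ \sup_{\mathcal M_{\mathbf H}}P\big\{|\tilde m_n-m^{\mathbf H}(\mathbf t_0)|\ge c\,\psi_n^{\mathbf H}\big\}\ge c.$$
*The infimum is over all estimates.*

**Example 1:** The bound for $\mathbf R$ is polynomially slower than the oracle rate whenever $s(d-1-4\alpha)>4\alpha d$. For every $d\ge2$ and $s>0$, this holds when $\alpha$ is small. The exponent in the bound tends to zero with $\alpha$.

**Example 2:** The bound for $\mathbf O$ is polynomially slower than the oracle rate whenever $s(d-8-4\alpha)>(4\alpha+4)d$. This holds for $d\ge9$, small $\alpha$ and large $s$. The theorem does not decide whether $\mathbf O$ has the oracle property when $d\le8$.

## 6 Comparison of two populations

Let $Z(\mathbf v)$ be the vector of monomials of degree at most $\ell$, beginning with the constant. Let $g$ be the first diagonal entry of the inverse of $\int_{[-1,1]^d}ZZ^\top$.

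**Corollary 6.1** *Take independent samples of size $n$ from two populations with arbitrary designs $\mathbf P_1,\mathbf P_2\in\mathcal P$ and fractile regression functions $m_1,m_2\in\mathcal H(s,L)$. In population $k$, let the errors be independent of the covariates and have variance $v_k^2\in(0,\infty)$. Assume (6) and $nh^{2s+d}\to0$. Then, for almost every $\mathbf t$,*
$$\sqrt{nh^d}\,\big\{(\hat m_{1,n}-\hat m_{2,n})(\mathbf t)-(m_1-m_2)(\mathbf t)\big\}\xrightarrow{d}N\big(0,(v_1^2+v_2^2)g\big).$$

The centering is at the true difference, and neither design enters the limit. Under the conditions of Theorem 4.2, (9) also gives a simultaneous band for $m_1-m_2$ of width of order $(\log n/n)^{s/(2s+d)}$. Such a band is what is needed to conclude that one surface lies above the other.

The results have some limits. The copula must have full support, and the bandwidth is chosen using $s$. The transformation depends on $r$, $\varphi$ and $\beta$, which must be the same in both populations. We have not optimized constants or studied small samples.

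## 7 Appendix

Below, $C$ denotes constants that may change from line to line.

**Proof of Lemma 2.3** On $c$, the functions $\rho_j$ and $\rho_{j+1}$ depend only on the numbers $a(c')$ with $c'\in\mathcal N(c)$. They are homogeneous of degree one in these numbers. They are also jointly smooth in these numbers and in $\mathbf x$; for the coefficients $\lambda$ in (1), this follows from the implicit function theorem.

The field $\mathbf g_j$ on $c$ is a linear function of the restriction of $\rho_{j+1}-\rho_j$ to $c$. So (2) is unchanged when all the $a(c')$ are multiplied by a common factor.

Rescale $c$ to $Q$. By smooth dependence of flows on parameters, $\Phi_j$ becomes $\Psi(\cdot,z)$, where $\Psi$ is smooth on $Q\times\mathbb R^{\mathcal N(c)}$. For an arbitrary $z$, we define $\Psi$ by taking the $a(c')$ proportional to the exponentials of its entries. Only finitely many functions $\Psi$ occur, according to the position of $c$ relative to the boundary of $Q$. The same statements hold for the rescaled conditional densities on the children of $c$. If $z=0$, then $\rho_j=\rho_{j+1}$ on $c$, so $\Psi(\cdot,0)$ is the identity.

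Let $M_1(\epsilon)$ be the maximum operator norm of $D_{\mathbf x}\Psi$ over all these functions, all $\mathbf x$, and $\|z\|\le\epsilon$. Let $M_2(\epsilon)$ be one plus the corresponding maximum, over $\|z\|\le\epsilon+1$, for the $z$-derivatives of $\Psi$ and of the conditional densities. Both are continuous and nondecreasing, and $M_1(0)=1$. The mean value theorem proves the lemma with
$$\Lambda(\epsilon)=\epsilon+\log M_1(\epsilon)+\log\{M_2(\epsilon)/M_2(0)\}.\qquad\square$$

**Proof of Theorems 2.1 and 2.2** The diffeomorphism $T_j$ carries $\rho_j$ to the uniform distribution. Hence the tiles of level $j$ cover $Q$, overlap in null sets, and satisfy $|\Delta(c)|=p(c)$. Every $\Phi_k$ with $k\ge j$ preserves the cells of level $j$. Therefore $T_k(c)=\Delta(c)$ for all $k\ge j$, and the tiles are nested.

Let $\mathbf x$ be a Lebesgue point of $\rho$ with $0<\rho(\mathbf x)<\infty$ that lies on no cell boundary. Such points have $p$-probability one. Let $c_j(\mathbf x)$ be its cell of level $j$. The cells in $\mathcal N(c_j(\mathbf x))$ lie in a ball about $\mathbf x$ of comparable volume. So their average densities tend to $\rho(\mathbf x)$, and $\|z(c_j(\mathbf x))\|\to0$. By Lemma 2.3,
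$$\operatorname{diam}\Delta(c_j(\mathbf x))\le2^{-j}\exp\Big\{\sum_{k<j}\Lambda(\|z(c_k(\mathbf x))\|)\Big\}=2^{-j+o(j)}.$$
Thus $T(\mathbf x)$ exists and lies in all these tiles.

For continuous $f$, dominated convergence gives
$$\int f\circ T\,dp=\lim_j\sum_{c\in\mathcal C_j}p(c)\langle f\rangle_{\Delta(c)}=\int_Qf.$$
So $T$ carries $p$ to the uniform distribution. If two distinct points have the same image, that image lies in an overlap of two tiles of the same level. The union of these overlaps is null, so its inverse image is $p$-null. Since $\mathbf F$ is also one-to-one off a $\mathbf P$-null set, we obtain (a) and Theorem 2.2.

For (b), increasing changes of the coordinates preserve both $\mathbf F(\mathbf X)$ and $p$. Every step of the construction commutes with permutations. Under independence, $\rho_j=1$ for all $j$.

For (c), let $q$ be the Taylor polynomial of $\rho$ of degree $\lfloor\alpha\rfloor\le2r$ at the center of $c\in\mathcal C_j$. For large $j$, apply Step 1 near $c$ to the cell averages of $q$. Every interpolating polynomial equals $q$, the function $\varphi$ acts as the identity, and the coefficients $\lambda$ vanish. This happens at both levels $j$ and $j+1$. So $\Psi(\cdot,z_q)$ is the identity for the corresponding vector $z_q$. Since $\|z(c)-z_q\|=O(2^{-j\alpha})$, smoothness of $\Psi$ gives
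$$\|D^k(\Phi_j-\mathrm{id})\|_\infty\le C_k2^{-j(1+\alpha-k)},\qquad k\ge0.\tag{10}$$

Put $K=\lceil\alpha\rceil$ and $\nu=1+\alpha-K\in(0,1)$. Differentiate $T_{j+1}=T_j\circ\Phi_j$ a total of $k$ times. The leading term has norm at most $(1+C2^{-j\alpha})\|D^kT_j\|_\infty$. Every other term contains a lower derivative of $T_j$ and a derivative of $\Phi_j$ of order at least two.

By (10) and induction on $k$, these other terms are $O(2^{-j\nu})$ for $k\le K$, and $O(2^{j(1-\nu)})$ for $k=K+1$. Hence $T_j$ is bounded in $C^K$, and $\|T_j\|_{C^{K+1}}\le C2^{j(1-\nu)}$.

The differences $S_j=T_{j+1}-T_j$ satisfy $\|S_j\|_\infty\le C2^{-j(1+\alpha)}$. Interpolation gives $\|S_j\|_{C^K}\le C2^{-j\nu}$. Therefore
$$\|D^KS_j(\mathbf x)-D^KS_j(\mathbf y)\|\le C2^{-j\nu}\min\{1,2^j\|\mathbf x-\mathbf y\|\}.$$
Summing over $j$ shows that $T\in C^{1+\alpha}$.

By (10) with $k=1$, the inverses $T_j^{-1}$ are uniformly Lipschitz. So $T$ is bi-Lipschitz, and it is onto by compactness. Its inverse is then $C^{1+\alpha}$ as well. $\square$

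We now prepare for the proofs of the results in Section 4. Put $\mathbf V_i=\mathbf F(\mathbf X_i)$, and let $N^0(S)$ count the $\mathbf V_i$ in $S$. Put $\tau_n=n^{(d+2)\eta}\sigma_n$. By (6),
$$\tau_n\to0,\qquad h\tau_n=o(\sigma_n),\qquad n2^{-Jd}\ge n^{4\eta}\quad\text{for large }n.\tag{11}$$
In particular, $J\le\log n$ and $\delta_n=o(2^{-J})$.

Let $\mathcal E$ be the event on which the following four statements hold.

(E1) $\max_i\|\widehat{\mathbf V}_i-\mathbf V_i\|\le\delta_n$.

(E2) If $S$ is a cell of level at most $J$, or the $2\delta_n$-neighborhood of the boundary of such a cell, then
$$|N^0(S)-np(S)|\le C\big\{\sqrt{np(S)\log n}+\log n\big\}.$$

(E3) For every $c\in\mathcal C_J$ and every monomial $f$ of degree at most $\ell$,
$$\Big|\sum_{i:\mathbf V_i\in c}\{f(\mathbf U_i)-\langle f\rangle_{\Delta(c)}\}\Big|\le C\operatorname{diam}\Delta(c)\sqrt{N^0(c)\log n}.$$

(E4) For every axis-parallel box $R\subset Q$,
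$$\big|\#\{i:\mathbf U_i\in R\}-n|R|\big|\le C\big\{\sqrt{n|R|\log n}+\log n\big\}.$$

For a suitable $C$, we have $P(\mathcal E)\to1$ uniformly over $\mathcal P$. Indeed, (E1) follows from the Dvoretzky–Kiefer–Wolfowitz inequality, and (E2) from Bernstein's inequality for $O(n)$ fixed sets. For (E3), condition on the cells of the $\mathbf V_i$. By Theorem 2.2 the $\mathbf U_i$ are then independent and uniform on their tiles, and Hoeffding's inequality applies. For (E4), apply Bernstein's inequality to boxes with corners in $n^{-1}\mathbb Z^d$, and enclose any other box between two of them.

Note that (E2) implies the same inequality with $N^0(S)$ in place of $np(S)$ on the right, with a larger $C$.

The first lemma shows that accepted cells are accurate whatever the design.

**Lemma 7.1** *There is a sequence $\kappa_n\to0$ such that, on $\mathcal E$ and for large $n$, every accepted cell $c$ has the following properties. The sequence and all constants are independent of $\mathbf P$.*

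*(i) $\operatorname{diam}\{\Delta(c)\cup\hat\Delta(c)\}\le\kappa_nh$.*

*(ii) The set $I_c$ of observations inner to $c$ is contained in $\{i:\mathbf V_i\in c\}$, and omits at most a fraction $C\tau_n$ of it.*

*(iii) For every monomial $f$ of degree at most $\ell$,*
$$\Big|\frac1{\#I_c}\sum_{i\in I_c}f(\mathbf U_i)-\langle f\rangle_{\hat\Delta(c)}\Big|\le Ch\tau_n.$$

**Proof** Let $j<J$ and $c'\in\mathcal N(c_j)$. Since $\hat a(Q)=1$ and $\Lambda(\epsilon)\ge\epsilon$, condition (A1) gives $\hat a(c')\ge n^{-\eta}$. By (E1), $|N(c')-N^0(c')|\le N^\partial(c')$. Combining these facts with (A2) and (E2), we get
$$|p(c')/\hat p(c')-1|\le Cn^{2\eta}(n2^{-jd})^{-1/2}.$$
The same bound holds for $c_j$, which is a union of such cells. Thus
$$\|z(c_j)-\hat z(c_j)\|\le Cn^{2\eta}(n2^{-jd})^{-1/2}\le C\tau_n.\tag{12}$$
Taking $c'=c$ in the same calculation gives
$$\frac{N^\partial(c)}{N^0(c)}+\sqrt{\frac{\log n}{N^0(c)}}\le C\tau_n.\tag{13}$$
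Together with (E1), this proves (ii).

Fix $\mathbf x\in c$. Put $\mathbf y_{J-1}=\mathbf x$, and $\mathbf y_j=\Phi_{j+1}\circ\cdots\circ\Phi_{J-1}(\mathbf x)$ for $j<J-1$. Then $\mathbf y_j\in c_j$, and
$$\hat T_J(\mathbf x)-T_J(\mathbf x)=\sum_{j<J}\big\{\hat T_j(\hat\Phi_j(\mathbf y_j))-\hat T_j(\Phi_j(\mathbf y_j))\big\}.$$
Both arguments of $\hat T_j$ lie in $c_j$. On that cell, $\hat T_j$ has Lipschitz constant at most $\exp\{\sum_{k<j}\Lambda(\|\hat z(c_k)\|)\}$.

Apply (5) with $\hat p$ as the first measure, and use (A1) and (12). Since $d\ge2$,
$$\sup_c\|\hat T_J-T_J\|\le Cn^{3\eta}n^{-1/2}\sum_{j<J}2^{j(d/2-1)}\le CJn^\eta2^{-J}\tau_n\le Ch\tau_n.\tag{14}$$
Also $\operatorname{diam}\hat\Delta(c)\le n^\eta2^{-J}\le hn^{-\eta}$. This proves (i) with $\kappa_n=C(n^{-\eta}+\tau_n)$.

By a change of variables, $\langle f\rangle_{\Delta(c)}=\int_c(f\circ T_J)\rho_J/p(c)$, and the same identity holds for the estimated quantities. The two conditional densities each have integral one. Hence (14), and (5) at level $J-1$, give
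$$|\langle f\rangle_{\Delta(c)}-\langle f\rangle_{\hat\Delta(c)}|\le Ch\tau_n+C\operatorname{diam}\hat\Delta(c)\,n^\eta\tau_n\le Ch\tau_n.$$
Finally, by (E3) and (13), the mean of $f(\mathbf U_i)$ over $I_c$ differs from $\langle f\rangle_{\Delta(c)}$ by at most $C\tau_n\operatorname{diam}\Delta(c)$. This proves (iii). $\square$

The second lemma shows that enough cells are accepted.

**Lemma 7.2** *For each $\mathbf P\in\mathcal P$ there are Borel sets $E_1\subset E_2\subset\cdots\subset Q$ with $p(\bigcup_kE_k)=1$ and the following property. On $\mathcal E$, and for $n\ge n_0(k)$, every cell of level $J$ that meets $E_k$ is accepted. Over $\mathcal M(s,L,\omega)$, all cells of level $J$ are accepted on $\mathcal E$ for large $n$, uniformly in the model.*

**Proof** Choose $\epsilon>0$ with $\Lambda(2\epsilon)\le\eta/2$. Let $E_k$ consist of the points $\mathbf x$ that lie on no cell boundary and satisfy three conditions:

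1. $\|z(c_j(\mathbf x))\|\le\epsilon$ for all $j\ge k$.
2. $1/k\le a(c')\le k$ for all $j$ and all $c'\in\mathcal N(c_j(\mathbf x))$.
3. For all $l\ge j\ge0$ and all $c'\in\mathcal N(c_j(\mathbf x))$, the $2^{-l}$-neighborhood of $\partial c'$ has $p$-mass at most $k2^{-l(1-\eta)}2^{-j(d-1)}$.

At $p$-almost every point, the first two conditions hold for large $k$. This follows from Lebesgue differentiation and the positivity of all cell probabilities.

For the third condition, recall that $p$ has uniform marginals. So the masses of the $2^{-l}$-neighborhoods of $\partial c'$, summed over $c'\in\mathcal C_{j+1}$, total at most $C2^{j-l}$. Hence at most $C2^{jd-l\eta}$ cells violate the bound with $k=1$. The points $\mathbf x$ affected by these cells have Lebesgue measure at most $C2^{-l\eta}$.

This is summable over all pairs $j\le l$. By the Borel–Cantelli lemma, almost every $\mathbf x$ meets only finitely many violations, and these are removed by increasing $k$. Thus $p(\bigcup_kE_k)=1$.

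Now let $c\in\mathcal C_J$ meet $E_k$. Choose $l$ with $2\delta_n\le2^{-l}<4\delta_n$, so that $l\ge J$ for large $n$. For $j<J$ and $c'\in\mathcal N(c_j)$, conditions (E1) and (E2) give
$$N^\partial(c')\le Ckn\delta_n^{1-\eta}2^{-j(d-1)}+C\log n=o\big(n^\eta(n2^{-jd})^{1/2}\big).$$
This is uniform in $j$, because $d-1\ge d/2$. So (A2) holds.

Condition 2 and (E2) now show that $\hat p(c')/p(c')\to1$ uniformly over these cells. Therefore $\|\hat z(c_j)-z(c_j)\|\le\epsilon$ for large $n$. The sum in (A1) is then at most
$$k\Lambda(2\log k+\epsilon)+J\Lambda(2\epsilon)\le\eta\log n.$$

In $\mathcal M(s,L,\omega)$, a single $k$ works for all designs and all points off the cell boundaries. This gives the last assertion. $\square$

**Proof of Theorem 4.1** Work on $\mathcal E$. Put $Z_i=Z((\mathbf U_i-\mathbf t)/h)$. For $i\in I(\mathbf t)$, let $\hat Z_i$ be the average of $Z((\cdot-\mathbf t)/h)$ over $\hat\Delta(c(i))$. Define
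$$G^*=\sigma_n^2\sum_{i\in I^*(\mathbf t)}Z_iZ_i^\top,\qquad\hat G=\sigma_n^2\sum_{i\in I(\mathbf t)}\hat Z_i\hat Z_i^\top.$$

Call $\{\mathbf u:\|\mathbf u-\mathbf t\|\le h\}$ the window. By (E4), uniformly in $\mathbf t\in Q$, there are $O(nh^d)$ points $\mathbf U_i$ within $2h$ of $\mathbf t$, and $o(nh^d)$ within $\kappa_nh$ of the boundary of the window.

Subdividing the window into small boxes, (E4) also shows that $G^*$ is uniformly close to the integral of $ZZ^\top$ over $\{\mathbf v\in[-1,1]^d:\mathbf t+h\mathbf v\in Q\}$. This set contains a unit cube with a vertex at the origin. So the least eigenvalue of $G^*$ is bounded away from zero.

Let $K_n(\mathbf t)$ count the $i\in I^*(\mathbf t)$ for which the cell of level $J$ containing $\mathbf V_i$ is not accepted. By Lemma 7.1(i), any other member of $I(\mathbf t)\triangle I^*(\mathbf t)$ either has $\mathbf U_i$ within $\kappa_nh$ of the boundary of the window, or is a non-inner observation of an accepted cell whose tile lies within $2h$ of $\mathbf t$. Lemma 7.1(ii) therefore gives
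$$\theta_n(\mathbf t):=\kappa_n+\sigma_n^2\,\#\{I(\mathbf t)\triangle I^*(\mathbf t)\}\le\sigma_n^2K_n(\mathbf t)+o(1),\tag{15}$$
uniformly in $\mathbf t$.

For $i\in I(\mathbf t)$ we have $\|\hat Z_i-Z_i\|\le C\kappa_n$. Hence $\|\hat G-G^*\|\le C\theta_n(\mathbf t)$. When $\theta_n(\mathbf t)$ is small, the vectors
$$\mathbf W_i=\sigma_n^2\hat G^{-1}\hat Z_i\mathbf 1_{\{i\in I(\mathbf t)\}},\qquad\mathbf W_i^*=\sigma_n^2(G^*)^{-1}Z_i\mathbf 1_{\{i\in I^*(\mathbf t)\}}$$
are well defined and have norm at most $C\sigma_n^2$. They satisfy
$$\sum_i(\|\mathbf W_i\|+\|\mathbf W_i^*\|)\le C,\qquad\sum_i\|\mathbf W_i-\mathbf W_i^*\|\le C\theta_n,\qquad\sum_i\|\mathbf W_i-\mathbf W_i^*\|^2\le C\theta_n\sigma_n^2.\tag{16}$$
Their first entries, $W_i$ and $W_i^*$, are the weights of the two estimates.

Let $q$ be the polynomial that approximates $m$ at $\mathbf t$. The least squares equations give
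$$\sum_iW_i^*q(\mathbf U_i)=q(\mathbf t)=\sum_iW_i\langle q\rangle_{\hat\Delta(c(i))}.$$
The weight $W_i$ is constant on each $I_c$. So Lemma 7.1(iii) shows that $\sum_iW_iq(\mathbf U_i)=q(\mathbf t)+O(h\tau_n)$. With $e_i=Y_i-m(\mathbf U_i)$, we obtain
$$\hat m_n(\mathbf t)-m_n^*(\mathbf t)=\sum_i(W_i-W_i^*)(m-q)(\mathbf U_i)+\sum_i(W_i-W_i^*)e_i+O(h\tau_n).\tag{17}$$

The first term is $O(\theta_nh^s)$, since only points within $2h$ of $\mathbf t$ contribute. By Theorem 2.1(a), $\mathbf U_i$ determines $\mathbf X_i$ almost surely. Thus, given the covariates, the $e_i$ are independent and centered, and the second term has conditional variance $O(\theta_n\sigma_n^2)$. The last term is $o(\sigma_n)$ by (11). To prove (8), it remains to show that $K_n(\mathbf t)=o_P(nh^d)$.

Since $T$ is one-to-one on a Borel set of full measure, there are Borel sets $D_k$ such that $\{\mathbf U_i\in D_k\}=\{\mathbf V_i\in E_k\}$ almost surely. Let $D$ consist of the interior points of $Q$ that are density points of some $D_k$. Then $|D|=1$.

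Fix $\mathbf t\in D$ and a corresponding $k$. By Lemma 7.2, for large $n$, $K_n(\mathbf t)$ is at most the number of $\mathbf U_i$ in the window and outside $D_k$. That number has expectation $o(nh^d)$. This proves (8).

The bounds on $W_i^*$ also give $m_n^*(\mathbf t)-m(\mathbf t)=O_P(h^s+\sigma_n)$, which proves the last assertion. $\square$

**Proof of Theorem 4.2** By Lemma 7.2, $K_n$ vanishes identically on $\mathcal E$ for large $n$. So (15) bounds $\sup_{\mathbf t}\theta_n(\mathbf t)$ by a deterministic sequence tending to zero. The Taylor polynomials of members of $\mathcal H(s,L)$ have uniformly bounded coefficients. The first and last terms of (17) are therefore uniformly $o(h^s+\sigma_n)$.

For the middle term, condition on the covariates. The pair $(I(\mathbf t),I^*(\mathbf t))$ is determined by which of at most $2n$ fixed points lie in an axis-parallel cube. It thus takes at most $n^C$ values. Choose a representative $\mathbf t'$ for each value.

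Any $\mathbf t$ giving the same pair lies within $2h$ of $\mathbf t'$, because $I^*(\mathbf t)$ is nonempty. The fitted polynomials depend only on the index sets. So the middle term at $\mathbf t$ equals
$$Z\big((\mathbf t-\mathbf t')/h\big)^\top\sum_i\{\mathbf W_i(\mathbf t')-\mathbf W_i^*(\mathbf t')\}e_i.$$
By (16), the sub-Gaussian tail bound and a union bound over the representatives, this is uniformly $o_P(\sigma_n\sqrt{\log n})$.

Apply the same argument to $\mathbf W_i^*$ alone. With probability tending uniformly to one, it gives $\sup_Q|m_n^*-m|\le C(h^s+\sigma_n\sqrt{\log n})$. This proves (9). $\square$

The lower bounds use a standard mixture argument of the kind employed for quadratic functionals by Birgé and Massart (1995).

**Lemma 7.3** *Let $f_\xi$ be densities on $Q\times\{0,1\}$, indexed by a vector $\xi$ of $M$ independent random elements. Suppose that $f_0=Ef_\xi\ge1/C$ and $|f_\xi-f_0|\le C\epsilon$. Suppose also that changing one component of $\xi$ changes $f_\xi$ only on a set of measure at most $C/M$, and that $n^2\epsilon^4/M\le C$. Then there is $c>0$, depending only on $C$, such that every event $A$ satisfies*
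$$\max\big\{P_{f_0}^n(A),\ \sup_\xi P_{f_\xi}^n(A^c)\big\}\ge c.$$

**Proof** Let $\xi'$ be an independent copy of $\xi$, and put
$$\Gamma=\int(f_\xi-f_0)(f_{\xi'}-f_0)/f_0.$$
Then $\Gamma\ge-1$. The likelihood ratio of the mixture $EP_{f_\xi}^n$ with respect to $P_{f_0}^n$ has second moment $E(1+\Gamma)^n\le Ee^{n\Gamma}$.

Given $\xi'$, the variable $\Gamma$ has mean zero and bounded differences of size $C'\epsilon^2/M$. Hoeffding's lemma, applied to its martingale differences, gives $Ee^{n\Gamma}\le\exp(C''n^2\epsilon^4/M)\le C'''$.

By the Cauchy–Schwarz inequality, $\{EP_{f_\xi}^n(A)\}^2\le C'''P_{f_0}^n(A)$. The conclusion follows. $\square$

**Proof of Theorem 5.1** In each case we construct laws $f_\xi$ in the model that share one fractile regression function $m_1$. Their mean $f_0$ also lies in the model, with fractile regression function $m_0$. We then apply Lemma 7.3 to the event that the estimate is closer to $m_1(\mathbf t_0)$ than to $m_0(\mathbf t_0)$. It is enough to show that $|m_0(\mathbf t_0)-m_1(\mathbf t_0)|\asymp\psi_n^{\mathbf H}$.

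Below, $\lambda$ and $c_0$ are small fixed positive constants, and $\epsilon=c_0b^\alpha$.

*The Rosenblatt transformation.* Write $\mathbf x=(\mathbf x',x_d)$ and take $b=n^{-2/(4\alpha+d-1)}$. Choose $\zeta\in C_c^\infty(\mathbb R^{d-1})$ with $\sum_{\mathbf k\in\mathbb Z^{d-1}}\zeta^2(\cdot-\mathbf k)=1$. With independent symmetric signs $\xi_{\mathbf k}$, put
$$a_\xi(\mathbf x')=\epsilon\sum_{\mathbf k}\xi_{\mathbf k}\zeta(\mathbf x'/b-\mathbf k).$$
Then $Ea_\xi=0$ and $Ea_\xi^2=\epsilon^2$ everywhere.

Choose a smooth function $B$ with $B(0)=B(1)=0$ and $(BB')(t_{0,d})\ne0$. Let $\mathbf X$ have density $1+a_\xi(\mathbf x')B'(x_d)$. This belongs to the design class when $c_0$ is small. Its Rosenblatt transformation is $(\mathbf x',x_d+a_\xi(\mathbf x')B(x_d))$.

Take $m_1(\mathbf t)=1/2+\lambda t_d$. The mean design density is $1$, and
$$Ef_\xi(\mathbf x,1)=E\big[(1+a_\xi B')\{1/2+\lambda(x_d+a_\xi B)\}\big]=m_1(\mathbf x)+\lambda\epsilon^2(BB')(x_d).$$
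The Rosenblatt transformation of the uniform distribution is the identity. So the right side is $m_0(\mathbf x)$.

Both $m_0$ and $m_1$ belong to $\mathcal H(s,L)$ for large $n$. Lemma 7.3 applies with $M\asymp b^{-(d-1)}$, and the separation has order $\epsilon^2\asymp\psi_n^{\mathbf R}$.

*Optimal transport ranks.* In this part, distances $|\cdot|$ are Euclidean. Take $b=n^{-2/(4\alpha+d)}$. Let $\zeta\ne0$ be smooth, radial and supported in the unit ball. Let $\chi$ be smooth, radial about $\mathbf t_0$, and valued in $[0,1]$. Take $\chi=1$ near $\mathbf t_0$, with support in a closed ball about $\mathbf t_0$ inside $(0,1)^d$.

Start with a Poisson process of intensity $b^{-d}$ on $\mathbb R^d$. Delete every point that has another within distance $2b$. Keep each survivor $\mathbf z$ independently with probability $\chi(\mathbf z)$. The retained points have intensity $c_1b^{-d}\chi$, where $c_1>0$ depends only on $d$. Put
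$$\phi_\xi(\mathbf x)=|\mathbf x|^2/2+\epsilon b^2\sum_{\mathbf z}\zeta\big((\mathbf x-\mathbf z)/b\big).$$

For large $n$ this function is strongly convex. Its gradient is the identity outside disjoint balls contained in $Q$. Thus $\nabla\phi_\xi$ is the optimal transport rank map of the density $\det D^2\phi_\xi$ on $Q$. That density belongs to the design class when $c_0$ is small. Take $m_1(\mathbf t)=1/2+\lambda|\mathbf t-\mathbf t_0|^2$.

Write $J_\epsilon=\det(I+\epsilon D^2\zeta)$. Because the balls are disjoint, Campbell's formula gives, for smooth $k$,
$$E\{\det D^2\phi_\xi(\mathbf x)\,k(\nabla\phi_\xi(\mathbf x))\}=k(\mathbf x)+c_1\int\chi(\mathbf x-b\mathbf y)\big\{J_\epsilon(\mathbf y)k(\mathbf x+\epsilon b\nabla\zeta(\mathbf y))-k(\mathbf x)\big\}\,d\mathbf y.\tag{18}$$
Let $\bar f$ and $\bar\mu$ be the design density and the ordinary regression function of the mean law. Taking $k=1$ and $k=m_1$ in (18) gives $\bar f$ and $\bar f\bar\mu$. So $\bar f-1$ and $\bar\mu-m_1$ are $O(\epsilon)$, together with all their derivatives.

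We have $\int(J_\epsilon-1)=0$ by a change of variables, and $\int J_\epsilon\nabla\zeta=0$ by symmetry. Hence, on a fixed ball about $\mathbf t_0$,
$$\bar f=1,\qquad\bar\mu=m_1+c_1\lambda\epsilon^2b^2\int J_\epsilon|\nabla\zeta|^2.\tag{19}$$

The function $\bar f-1$ is radial about $\mathbf t_0$, has integral zero, and is supported in a ball inside $Q$. The optimal transport rank map $\bar{\mathbf O}$ of $\bar f$ is therefore the increasing radial map
$$v\longmapsto\Big\{d\int_0^v\bar f(w)\,w^{d-1}\,dw\Big\}^{1/d}.$$
It is the identity near $\mathbf t_0$ and outside that ball. It differs from the identity by $O(\epsilon)$, together with all its derivatives.

Consequently $m_0=\bar\mu\circ\bar{\mathbf O}^{-1}$ belongs to $\mathcal H(s,L)$, and the mean law is in the model for large $n$. By (19), the separation at $\mathbf t_0$ has order $\epsilon^2b^2\asymp\psi_n^{\mathbf O}$.

Finally, let the components of $\xi$ be the marked Poisson configurations in the cubes of a grid of side $b$. Only $M\asymp b^{-d}$ of them matter. Changing one affects $f_\xi$ on a set of measure $O(b^d)$. So Lemma 7.3 applies. $\square$

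**Proof of Corollary 6.1** Since $h^s=o(\sigma_n)$, Theorem 4.1 allows us to replace both estimates by their oracles, and the oracle biases are negligible. At an interior point, $G^*$ converges in probability to $\int_{[-1,1]^d}ZZ^\top$. Hence $nh^d\sum_i(W_i^*)^2\to g$ in probability, while $\max_i|W_i^*|=O_P(\sigma_n^2)$. The result follows from the Lindeberg–Feller theorem, applied conditionally on the covariates. $\square$
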